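# The Complexity of Predicting the Auction Algorithm for the Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the auction algorithm in its original form, with a fixed $\epsilon$, zero initial prices and maximal bidding increments, and ask whether its outcome can be found without carrying out the bidding. Let the weights be integers written in binary, and let $N$ be the smaller of the numbers of sources and sinks. We show that it is PSPACE-complete to decide whether a given link belongs to the final assignment, even when $\epsilon<1/N$, so that this assignment is sure to be optimal. If $\epsilon$ may be as large as $1/(N-N^\delta)$, for any fixed $\delta\in(0,1)$, it is PSPACE-complete to decide whether the final assignment is optimal. The hardness holds for every order of bidding and every way of breaking ties, on planar networks in which only one source has more than two links.

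## 1 Introduction

The auction algorithm of Bertsekas [Ber79] solves the assignment problem by letting sources outbid one another for sinks. With integer weights it ends at an optimal assignment if the minimum increment $\epsilon$ is less than $1/N$, and it may fail to do so at $\epsilon=1/N$. Its running time can be exponential in the length of the input, because a group of sources can compete for a smaller group of sinks through a long sequence of small price increases. Such *price wars* can be avoided by $\epsilon$-scaling [Ber88] or by cooperative price rises [Ber23], but these methods need not return the assignment that the original auction would have reached.

The difference matters if the algorithm is taken as a model of price formation, as suggested in [Ber79] and as done for a closely related auction in [DGS86]. One then wants to know who gets what, and whether the result is efficient. The standard examples of price wars repeat a short pattern of bids, which suggests that one could recognize the pattern and skip to the end.

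We show that, for the maximal increments recommended in [Ber79], this cannot be done in polynomial time unless P = PSPACE. A price war can carry out any polynomial-space computation and leave the answer in the final assignment. Moreover, the bound $1/N$ marks an abrupt change in complexity. Below it the final assignment is always optimal, while at $\epsilon=(1+o(1))/N$ it is PSPACE-complete to decide whether it is.

The difficulty of predicting a particular algorithm has been studied for local search [PSY90] and for the simplex method [APR14], [DS19], [FS15]. For network problems, Disser and Skutella [DS19] showed that the network simplex and successive shortest path methods can implicitly solve every problem in NP. Fearnley and Savani [FS15] showed that it is PSPACE-complete to find the solution of a general linear program that Dantzig's pivoting rule reaches from a given basis. We borrow from them the plan of iterating a Boolean circuit under the control of a clock. The mechanism here is different, since we may choose neither the starting point nor the order of the steps. We know of no earlier hardness result for the outcome of the auction algorithm.

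## 2 The Prediction Problem

We are given sources $i$, sinks $j$, and links $(i,j)$ with integer weights $a_{ij}$. An *assignment* is a set of links no two of which share a node. It is *optimal* if its total weight is maximal. If $(i,j)$ is in the assignment we say that $i$ *holds* $j$. We write $N$ for the smaller of the numbers of sources and sinks.

The algorithm starts with the empty assignment and with prices $p_j=0$. The *profit margin* of $(i,j)$ is $a_{ij}-p_j$, and a source is *operational* if one of its links has a positive profit margin. An unassigned operational source $i$ bids by choosing a sink $j$ of largest profit margin and offering the price

$$a_{ij}-\max\Big\{0,\ \max_{j'\ne j}\,(a_{ij'}-p_{j'})\Big\}+\epsilon, \tag{1}$$

where $j'$ ranges over the other sinks linked to $i$. This is the largest offer permitted in [Ber79].

In a *step*, any nonempty set of unassigned operational sources bid. Each sink that receives offers accepts any one of them, adopts it as its price, and displaces its previous holder. A *run* is a sequence of steps continued until no unassigned source is operational. Thus sequential and simultaneous bidding are both covered, with ties broken arbitrarily.

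We call a network *simple* if it is planar, it has $N$ sinks and $N+1$ sources, every sink has at most three links, and every source but one has exactly two links. Our main results are the following.

**Proposition 1.** Let $A$ be a language in PSPACE. From a word $w$ one can construct in polynomial time a simple network, positive integer weights that depend only on the sink, a rational $\epsilon\in(0,1/N)$, and a link, with the following property. If $w\in A$, the link is in the final assignment of every run. If $w\notin A$, it is in the final assignment of no run.

**Proposition 2.** Let $A$ be a language in PSPACE and fix $\delta\in(0,1)$. From a word $w$ one can construct in polynomial time a simple network, positive integer weights, and a rational $\epsilon$ satisfying

$$\frac1N<\epsilon\le\frac1{N-N^\delta},$$

with the following property. If $w\in A$, no run ends at an optimal assignment. If $w\notin A$, every run does.

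In any instance with rational $\epsilon$, the prices have a common denominator and do not exceed $\max|a_{ij}|+\epsilon$. A run can therefore be followed in polynomial space. Hence *both prediction problems are PSPACE-complete under every rule that makes the choices of the algorithm in polynomial space*. By Savitch's theorem that NPSPACE = PSPACE [Sav70], the same is true if we ask about some run or about all runs.

Propositions 1 and 2 are proved in Section 4. We first describe the networks and the bidding on them.

## 3 Price Wars on Chains

A *chain* of length $r\ge2$ has sinks $v_0,\dots,v_r$ and $r+1$ sources. Two of the sources, the *twins*, are linked to $v_0$ and $v_1$. The others are $e_2,\dots,e_r$, with $e_\ell$ linked to $v_{\ell-1}$ and $v_\ell$. Some of the sinks $v_2,\dots,v_r$, always including $v_r$, are designated as *taps*. The tap of lowest index is the *writer*, and the other taps are *readers*.

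Our networks consist of two or more disjoint chains and one further source, the *hub*, which is linked to all the taps. Drawing the chains along a line with the hub above it shows that such a network is simple.

In this section we use integer prices $q$, which will later be related to the prices $p$. One chain, the *starter*, has a single tap. Every other chain has an integer *base*

$$b\ge B=(N+1)^{N+1},$$

which is the initial price of its sink $v_0$. All other initial prices are zero, and the initial assignment is empty.

In an *unbounded war*, an unassigned source bids for a sink of lowest price among its sinks, and offers one more than the lowest price among its other sinks. Steps are formed as before. No source ever withdraws, so the war never ends.

The taps divide $v_1,\dots,v_r$ into *segments*, each ending with a tap. We say that a chain is *at rest* if the following conditions hold:

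- The twins hold $v_0$ and $v_1$, and each $e_\ell$ holds $v_\ell$.
- On each segment $q(v_\ell)-\ell$ has a constant value, called the *level* of the segment.
- The price $q(v_0)$ exceeds the level of the lowest segment by at most 2.

When all chains are at rest, only the hub is unassigned. The bids from the hub's next bid until its displacement form a *visit*. The *peak* of a visit is the highest price that a sink has at the moment it receives one of these bids.

**Proposition 3.** Suppose that all chains are at rest and that the hub bids for a tap $v_\ell$. Let $x$ be the lowest price of the other taps in the network.

a) If $v_\ell$ is a writer, the visit raises its price to $x+2\ell+1$ and has peak $x+\ell$.

b) Suppose that $v_\ell$ is a reader, and that the next lower tap $v_{\ell'}$ of its chain satisfies $x+\ell-\ell'<q(v_{\ell'})$. Then the visit gives the segment of $v_\ell$ the level of the segment of $v_{\ell'}$, and has peak $x+\ell-\ell'$.

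In both cases all chains are at rest after the visit, and the levels of all other segments are unchanged.

*Proof.* a) Before the visit the sinks $v_0,\dots,v_\ell$ have prices at most $x$. Each displaced source bids for the cheaper of its two sinks, so the following bids are forced.

| Bidder | Sink | New price |
|---|---|---|
| hub | $v_\ell$ | $x+1$ |
| $e_s$, for $s=\ell,\dots,2$ | $v_{s-1}$ | $x+\ell-s+2$ |
| first twin | $v_0$ | $x+\ell+1$ |
| second twin | $v_1$ | $x+\ell+2$ |
| $e_s$, for $s=2,\dots,\ell$ | $v_s$ | $x+\ell+s+1$ |

The last bid displaces the hub. The peak is attained when the second twin bids for $v_1$, whose price is then $x+\ell$.

b) The bids descend in the same way until $v_{\ell'+1}$ is taken at the price $x+\ell-\ell'$. The displaced source $e_{\ell'+1}$ finds $v_{\ell'}$ more expensive, and so it takes $v_{\ell'+1}$ back at the price $q(v_{\ell'})+1$. The sources $e_{\ell'+2},\dots,e_\ell$ then return in turn, each paying one more than the one before. QED

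The war starts from the empty assignment, and its first bids can come in many orders. We show that all of them lead to essentially the same state. Let $T$ be the least of the numbers $b+\ell$, where $v_\ell$ is a tap outside the starter and $b$ is the base of its chain.

**Proposition 4.** Every unbounded war reaches the following state. The hub is unassigned. The starter is at rest with tap price $T+2r+1$, where $r$ is its length. Every other chain is at rest with all levels equal to its base $b$, except that one of its twins may be unassigned while its sink $v_0$ is unassigned at the price $b$.

*Proof.* Call a sink *cheap* if its price is less than $B$, and *dear* otherwise. We show by induction on the steps that, as long as some sink is cheap, the following hold.

(i) In a chain with base $b$, the dear sinks are $v_0,\dots,v_s$ for some $s\ge0$. For $1\le\ell\le s$, the sink $v_\ell$ has price $b+\ell$ and is held by $e_\ell$ (by a twin if $\ell=1$). Either $v_0$ is unassigned at the price $b$, or $s\ge1$ and the other twin holds it at the price $b+2$.

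(ii) Either all sinks of the starter are cheap, or its dear sinks are $v_s,\dots,v_r$ for some $s\ge1$ and all sinks of the other chains are dear. In the latter case, for $s\le\ell\le r$, the sink $v_\ell$ has price $T+1+r-\ell$ and is held by $e_{\ell+1}$ (by the hub if $\ell=r$).

(iii) No cheap sink has a price above $N(N+1)^N$.

There are three kinds of bids. A source with at least two cheap sinks bids for one of them, and by (iii) its offer is less than $B$. A source with exactly one cheap sink either joins the dear part of a chain to the cheap part, or is the hub at a time when only the starter's tap is cheap. It bids for its cheap sink and offers the price given by the formula in (i) or (ii). Finally, an unassigned source with no cheap sink must be the other twin in (i), and it takes $v_0$ at the price $b+2$. Thus (i) and (ii) are preserved.

For (iii) we use an alternating path argument of the kind that is standard in the analysis of auctions (see [Ber98]). Divide the steps into at most $N$ *stages*, ending a stage whenever some sink becomes dear. Fix a stage, let $Q$ bound the cheap prices at its beginning, and let $U$ be the set of sources with at least two cheap sinks.

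There is a one-to-one map $\mu$ that sends each source in $U$ to one of its cheap sinks. In the starter, send the sources in $U$ to the sinks they would hold at rest. In the other chains the twins are not in $U$, and we send $e_\ell\in U$ to $v_{\ell-1}$. If the hub is in $U$, then one of these other chains has a cheap tap, and we send the hub to the last sink of that chain.

Let $i_1\in U$ be unassigned. As long as $\mu(i_a)$ has accepted a bid earlier in the stage, let $i_{a+1}$ be its holder, which is again in $U$. These sources are distinct, because $\mu$ is one-to-one and $i_1$ holds nothing. Since prices never fall, the bidding rule gives

$$q(\mu(i_a))\le q(\mu(i_{a+1}))+1.$$

The sequence ends at a sink of price at most $Q$. Hence $i_1$ bids for a sink of price less than $Q+N$.

It follows that at most $N(Q+N)$ bids from $U$ are accepted during the stage. Each raises the highest cheap price by at most one, so this price stays at most $Q'$, where $Q'+N=(N+1)(Q+N)$. Starting from $Q=0$ we obtain (iii).

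The same count shows that every stage is finite, so eventually no sink is cheap. The last sink to become dear is $v_0$ of the starter. The starter is then in the state that follows the first twin's bid in the table above, with $x=T$, and the remaining bids of the table follow. QED

The exceptional twins have no effect on later visits. If such a twin bids while $v_1$ still has price $b+1$, it takes $v_0$ at the price $b+2$ and displaces nobody. Otherwise it is still unassigned when $e_2$ takes $v_1$ in the first visit to the writer. Then one twin takes $v_0$ and the other takes $v_1$, at the prices in the table. *We may therefore treat all chains as being at rest.*

## 4 A Price War that Iterates a Circuit

Fix a language $A$ in PSPACE and a word $w$. Take a polynomial-space machine for $A$ that halts on $w$ within $2^c-1$ moves, where $c$ is polynomial in $|w|$, and then stays in its final configuration.

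We define a map $F$ on bit strings that consist of an answer bit, a counter modulo $2^c$, and a configuration. The map always increments the counter. If the counter was nonzero, it keeps the answer bit and advances the configuration by one move, leaving invalid encodings unchanged. If the counter was zero, it sets the answer bit according to whether the configuration is accepting, and restores the initial configuration for $w$. From *any* string, the answer bit after $2^{c+1}$ iterations is 1 if and only if $w\in A$.

Take a polynomial-size circuit of NOR gates for $F$, with gates $1,\dots,n$ in topological order. Arrange that gate $n$ copies the answer bit of the input, is not an output of $F$, and feeds no other gate. If gate $g$ reads gate $h$, we introduce a *wire* $h\to g$ with *delay* $d=2(g-h)$. If $g$ reads an input bit whose next value is computed by gate $h$, we introduce a wire $h\to g$ with delay $d=2(g-h+n)$. In all cases $2\le d<4n$.

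Suppose that bits $\beta_g(t)$ satisfy

$$\beta_g(t)=\mathrm{NOR}\{\beta_h(t-d)\mid h\to g\text{ is a wire with delay }d\},\qquad\forall\,g,\ \forall\,t\ge t_1. \tag{2}$$

For any $t_0\ge t_1$, the bits $\beta_g(t_0+2g+2ns)$, $s=0,1,\dots$, are then the gate values in successive iterations of $F$. Consequently

$$\beta_n(t)=1\iff w\in A,\qquad\forall\,t\ge t_2=t_1+2n(2^{c+1}+1). \tag{3}$$

We now build a war that generates such bits. Let $m=n+3$ and $P=36m$, and let $k\ge4$ be a power of two. The network has the following chains.

| Chain | Index $\ell$ of the writer | $2\ell+1$ |
|---|---|---|
| clock | $P/2-5$ | $P-9$ |
| starter and selectors $1,\dots,n$ | $P/4-2$ | $P/2-3$ |
| registers $1,\dots,n-1$ | $P/2-2$ | $P-3$ |
| register $n$ | $L=kP/2-2$ | $kP-3$ |

Each chain ends at its highest tap. The clock has readers at the distances $9,18,\dots,P-9$ above its writer. For each wire $h\to g$ with delay $d$, register $h$ has a reader at the positive distance

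$$(d-1)P+9(g-h-2m)+4$$

above its writer. Below the highest of these it has further readers, called *relays*, at the distances $9s$ with $s\ge1$ and $h+s\equiv-2\pmod m$. There are no other readers. Note that consecutive taps of a chain are at most $P/4$ apart.

Let $K$ be a positive integer relatively prime to $P$. We will take $\epsilon=1/K$. Give the clock the base $KB$, let $T=KB+P/2-5$, and write

$$[t,s,o]=T+tP+9s+o.$$

We think of a price as a time, with *period* $t$, *slot* $s\in\{0,\dots,4m-1\}$ and *offset* $o\in\{0,\dots,8\}$.

Give selector $g$ the base $[\sigma_g,g,6]-\ell$ and register $g$ the base $[\rho_g,g+2m,3]-\ell$, where $\ell$ is the index of the respective writer. Since $P$ is invertible modulo $K$, we can choose

$$k\le\sigma_g<k+K\le\rho_g<k+2K$$

so that all bases are divisible by $K$. The bases of the selectors and registers exceed $T$, so $T$ has the same meaning as in Proposition 4.

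The idea of the construction is that the hub visits the taps in order of price, and that by Proposition 3 a writer records the price of the tap that follows it. Selector $g$ is visited at offset 6 of slot $g$. An input to gate $g$ appears at offset 5 if it is 0, and at offset 7 if it is 1. The selector therefore detects whether some input is 1. Half a period later the register records the result, and its readers carry it to other gates.

To make this precise we give each tap an increasing sequence of *dates*.

| Tap | Dates | Range |
|---|---|---|
| clock, at distance $9s$ | $[t,s,0]$ | $t\ge0$ |
| starter | $[t,2m-1,6]$ and $[t,4m-1,6]$ | $t\ge0$ |
| selector $g$ | $[t,g,6]$ and $[t,g+2m,4+2\beta_g(t)]$ | $t\ge\sigma_g$ |
| writer of register $h<n$ | $[t+1,h+2m,1+2\gamma_h(t)]$ | $t\ge\rho_h-1$ |
| reader of wire $h\to g$ | $[t+d,g,5+2\gamma_h(t)]$ | $t\ge\rho_h-1$ |
| register $n$ | $[\rho_n,n+2m,3]$, then $[t+k,n+2m,1+2\beta_n(t)]$ | $t=\rho_n,\rho_n+k,\dots$ |

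The dates of every reader, including the relays, are those of its writer plus the distance between them. Thus relay dates lie in slots congruent to $-2$ modulo $m$, which contain no date of a writer.

In the table, $\gamma_h(\rho_h-1)=1$ and $\gamma_h(t)=\beta_h(t)$ for $t\ge\rho_h$. We set $\beta_g(t)=0$ if $[t,g,7]$ is a date, and $\beta_g(t)=1$ otherwise. Since the delays are positive, this defines the bits recursively. They satisfy (2) with $t_1=k+2K+4n$.

**Proposition 5.** After the state of Proposition 4, every unbounded war consists of visits as in Proposition 3, one for each date of each tap, in nondecreasing order of the dates. Between visits, the price of each tap is its first unused date.

*Proof.* By Proposition 4, each tap starts at its first date. Suppose that the assertion holds so far. The hub then chooses a tap whose price $y$ is the least unused date. The next clock date after $y$ is at most $y+9$, and dates of the same tap are more than 9 apart. Hence the lowest price $x$ of the other taps satisfies $x\le y+9$.

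Suppose the chosen tap is a writer. No other tap has the date $y$, so $x$ is the next larger date. By Proposition 3a) the possibilities are as follows.

| Writer | $y$ | $x$ | New price |
|---|---|---|---|
| clock | $[t,0,0]$ | $y+9$ | $y+P$ |
| starter | any of its dates | $y+3$ | $y+P/2$ |
| selector $g$, if $\beta_g(t)=0$ | $[t,g,6]$ | $[t,g,7]$ | $[t,g+2m,4]$ |
| selector $g$, if $\beta_g(t)=1$ | $[t,g,6]$ | $[t,g+1,0]$ | $[t,g+2m,6]$ |
| selector $g$ | $[t,g+2m,4\text{ or }6]$ | $[t,g+2m+1,0]$ | $[t+1,g,6]$ |
| register $g$ | $[t,g+2m,1\text{ or }3]$ | $[t,g+2m,4+2\beta_g(t)]$ | $[t',g+2m,1+2\beta_g(t)]$ |

In the last row we used $t\ge\rho_g>\sigma_g$, and $t'$ is $t+1$ for $g<n$ and $t+k$ for $g=n$. In each case the new price is the next date of the tap.

Suppose instead that the chosen tap is a reader $v_\ell$, with next lower tap $v_{\ell'}$. Their dates have the form $\lambda_\nu+\ell$ and $\lambda_\nu+\ell'$, $\nu=0,1,\dots$, where $\lambda_{\nu+1}-\lambda_\nu\ge P-2$. Let $y=\lambda_\nu+\ell$. The date $\lambda_\nu+\ell'$ is less than $y$ and has been used, while

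$$\lambda_{\nu+1}+\ell'\ \ge\ y+\tfrac34P-2\ >\ y+9+\tfrac14P\ \ge\ x+\ell-\ell'.$$

Hence the price of $v_{\ell'}$ is $\lambda_{\nu+1}+\ell'$, and Proposition 3b) applies. It raises the price of $v_\ell$ to $\lambda_{\nu+1}+\ell$, as required. QED

It remains to choose weights that make the algorithm follow this war and stop at the right moment.

*Proof of Propositions 1 and 2.* Let $\theta\in\{0,1\}$, and assume that

$$\theta K\le L-P/2. \tag{4}$$

For an integer $\tau$ put

$$D=[\tau,n+2m,0],\qquad Z'=D+5+L,\qquad Z=Z'-\theta K.$$

Choose the least $\tau\ge t_2$ such that $\tau\equiv\rho_n\pmod k$ and $K$ divides $Z'$. It exists because $K$ is relatively prime to $kP$. By (4) we have $Z\ge D+5+P/2$.

Let $Z_i=Z'$ for the sources of register $n$, and $Z_i=Z$ for all other sources, including the hub. Let $b_j$ be the initial price of sink $j$ in the unbounded war. Define

$$a_{ij}=\frac{Z_i-b_j}{K},\qquad\epsilon=\frac1K. \tag{5}$$

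These weights are positive integers.

In terms of $q_j=b_j+Kp_j$, the profit margin of $(i,j)$ is $(Z_i-q_j)/K$. Thus source $i$ is operational exactly when one of its sinks has $q_j<Z_i$. It then bids for a sink of lowest $q_j$, and the offer (1) becomes $\min\{q',Z_i\}+1$, where $q'$ is the lowest price among its other sinks.

Consider any run. As long as the hub's offers are at most $Z$, the steps of the run are those of an unbounded war, with prices cut off at $Z'+1$ in register $n$ and at $Z+1$ elsewhere. This follows by induction on the steps. Indeed, the cut-off does not affect the prices below $Z_i$ that source $i$ sees. An operational source therefore has the same choice of sinks as in the war, and its offer is the cut-off of its offer in the war.

Call the visit to register $n$ in period $\tau$ the *decisive visit*. In the state of Proposition 4, and hence before it, all prices are less than $D$. Every later visit before the decisive one has $x\le D+3$. Its peak is at most $D+3+P/2<Z$ if it is outside register $n$, and at most $D-kP+6+L<Z'$ otherwise. So all bidders are operational, and the run reaches the decisive visit. By then every writer has been visited, and only the hub is unassigned.

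In the decisive visit $x=D+4+2\beta_n(\tau)$, so the peak is

$$x+L=Z'-1+2\beta_n(\tau).$$

If $w\in A$, then $\beta_n(\tau)=1$ by (3). The bids up to that of the first twin are for sinks of price at most $x$, and they take place. The second twin then finds both of its sinks at the price $Z'+1$ and is not operational. The run ends with this twin unassigned and with the hub holding the tap of register $n$.

If $w\notin A$, the peak is $Z'-1$ and the visit is completed. The tap of register $n$ is left at the price $Z'+1>Z$, so the hub never bids for it again. No other outside source is linked to this chain. Hence all sources of register $n$ remain assigned until the run ends.

In both cases all sinks are assigned at the end. By (5), the value of an assignment is the sum of the positive numbers $(Z-b_j)/K$ over its sinks, plus $\theta$ for each assigned source of register $n$. Each chain can be completely matched within itself. Thus for $\theta=1$ the final assignment is optimal if and only if $w\notin A$.

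For Proposition 1 take $\theta=0$, $k=4$, $K=NP+1$, and the link from the hub to register $n$.

For Proposition 2 let $N_0$ be the number of sinks outside register $n$. It does not depend on $k$, and $N=N_0+L+1$. Let $k$ be the least power of two with $k\ge(N_0+P+1)^{\lceil1/\delta\rceil}$, and take

$$\theta=1,\qquad K=kP/2-P-1=N-N_0-P.$$

Then $K\equiv-1\pmod P$ and (4) holds. Since $N\ge k$, we have $N+1-N^\delta\le K<N$, which gives the required bounds on $\epsilon$.

In both constructions the network has polynomial size, and all numbers have polynomially many digits and can be computed in polynomial time. QED

The weights in these problems are exponentially large. This is unavoidable unless P = PSPACE, because $1/\epsilon$ is polynomial here and a run has $O(N\max a_{ij}/\epsilon)$ steps. The proof also depends on the offers being maximal, and we make no claim about the smaller increments that [Ber79] permits.

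## 5 The Results Applied to the Complete Assignment Problem

A second version of the algorithm, given in Section 3 of [Ber79], applies when there are equally many sources and sinks and all of them must be assigned. Every unassigned source may bid, the term 0 is omitted from (1), and a run ends when the assignment is complete. We again start from zero prices and the empty assignment.

**Proposition 6.** Let $A$ be a language in PSPACE and fix $\delta\in(0,1)$. From a word $w$ one can construct in polynomial time each of the following. In both cases the complete assignment problem is feasible, has $N'$ sources and $N'$ sinks and nonnegative integer weights, and every source but one has three links.

a) A problem with $\epsilon<1/N'$, and a link that is in the final assignment of every run if $w\in A$ and of no run otherwise.

b) A problem with $\epsilon\le1/(N'-(N')^\delta)$ for which no run ends at an optimal complete assignment if $w\in A$, and every run does otherwise.

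*Proof.* Add to the problems of Section 4 a sink $z$ that is linked to every source with weight zero, so that $N'=N+1$. The values of $K$ chosen there give the stated bounds on $\epsilon$. Complete assignments correspond, with the same value, to assignments of the original problem that cover all its sinks.

While $z$ is unassigned its profit margin is zero. A source with a positive profit margin therefore bids exactly as in (1), and every run reaches the decisive visit.

If $w\in A$, the second twin of register $n$ finds a negative profit margin on both of its original links. It takes $z$, and the run ends.

If $w\notin A$, the visit is completed. From then on the hub strictly prefers the unassigned sink $z$ to the tap of register $n$. The run ends as soon as $z$ is taken, so register $n$ is never disturbed again.

The conclusions now follow as in Section 4. QED
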